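\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Nb{{\overline{\mathbb{N}}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Elementary proof of an alternative theorem]{An elementary proof of the alternative theorem for sequences of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the two alternative theorems of Bachir and Lyu for sequences of functions, under their original hypotheses. The multipliers are constructed one after the other by an explicit formula. At each step the remaining weight is split between the next function and the supremum of all the later ones. The weight that is never assigned is the multiplier of the limit function. No separation or minimax theorem, dual space or compactness argument is needed.
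\end{abstract}

\maketitle

{\bf Keywords:} Alternative theorem; Convex inequalities; Upper Dini derivative; Lagrange multipliers; Countably many constraints.

{\bf 2020 Mathematics Subject Classification:} Primary 90C30, 90C34; Secondary 26B25, 90C48.

\tableofcontents

\section{Introduction}\label{S1}

Many nonlinear alternative theorems descend from the following result of Fan, Glicksberg and Hoffman \cite{FGH}: if finitely many convex functions on a convex set are nowhere simultaneously negative, then one of their convex combinations is nonnegative. Bachir and Lyu \cite{BL} obtained two versions for sequences, in which the limit function receives a multiplier of its own. Their main theorem (Theorem~\ref{main} below) concerns functions that are Lipschitz near a point and have sublinear upper Dini derivatives there. Its companion (Theorem~\ref{convex}) concerns pointwise convergent sequences of convex functions.

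The proofs known to us for infinite systems find the multipliers in the dual of a Banach space. In \cite{BL}, a point is separated from a closed cone in the space $c(\N)$ of convergent sequences. The separating functional is then represented through $c(\N)^*\simeq\ell^1(\N)$, shown to have nonnegative coefficients, and normalised. The earlier alternative theorems for arbitrary families of Ruiz Gal\'an \cite[Theorem 2.3]{RG} and Bachir \cite[Theorem 1]{Ba} rest on the Mazur--Orlicz theorem and on Hahn--Banach separation, respectively. More recently, Hantoute, Kruger and L\'opez \cite[Proposition 3.1]{HKL} treated sequences of extended-real-valued convex functions, with the upper limit in place of the limit. They use the minimax theorem on a weak$^*$ compact subset of $(\ell^\infty)^*$ and a decomposition of that space.

\vskip5mm
The purpose of this note is to prove both theorems of \cite{BL} from the definition of convexity and the completeness of $\R$. The proof is built on the identity
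\[
\sup_{k\ge n}g_k=\max\Big(g_n,\ \sup_{k\ge n+1}g_k\Big),
\]
which presents an infinite system as a system of \emph{two} convex inequalities. For two inequalities the multiplier is a single number, given by a formula (Lemma~\ref{two}). Using the identity for $n=0,1,2,\dots$ produces the multipliers in turn. None of them is ever modified, so the passage to the limit is immediate (Lemma~\ref{seq}). The differential part is also shortened: one uniform estimate replaces Propositions 1 and 2 and Lemma 1 of \cite{BL}.

As in \cite{BL}, Theorem~\ref{main} gives a multiplier rule (Corollary~\ref{opt}) for the problem
\[
(\mathcal P_\infty)\qquad \text{minimise } f_0(x)\quad\text{subject to } x\in\Omega\ \text{ and }\ f_n(x)\le0\ \text{ for all } n\ge1,
\]
where $\Omega$ is open in a normed space. For earlier rules with finitely many constraints, see \cite{Bl,Yi,BL0}.

\vskip5mm
The statements proved here are known, and several ideas are borrowed. Lemma~\ref{two} is the case of two functions in \cite{FGH}. We prove it by placing a number between a supremum and an infimum, as in the familiar one-dimensional step of the Hahn--Banach theorem. Passing from two functions to finitely many by induction is classical in minimax theory; see Kneser \cite{Kn}. Tail suprema occur in \cite{HKL}, where they serve to estimate a functional already supplied by the minimax theorem. The linearised functions $g_n$ in the proof of Theorem~\ref{main}, and the way the conclusions are read off from their multipliers, come from \cite{BL}. Our contribution is the infinite recursion on tail suprema in Lemma~\ref{seq}, which we have not seen elsewhere.

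\vskip5mm
Section~\ref{S2} contains the definitions and the two lemmas. The theorems and the multiplier rule are proved in Section~\ref{S3}, and Section~\ref{S4} illustrates the construction.

\section{Two intermediate results}\label{S2}

We write $\N=\{0,1,2,\dots\}$, $\Nb=\N\cup\{\infty\}$ and
\[
\Delta:=\Big\{(\alpha_n)_{n\in\Nb}\ :\ \alpha_n\ge0\text{ for all }n\in\Nb,\quad \alpha_\infty+\sum_{n\in\N}\alpha_n=1\Big\}.
\]
A sum over $\Nb$ includes the term of index $\infty$. Every series below pairs summable weights with a bounded sequence, and so converges absolutely.

Throughout, $\Omega$ is an open subset of a real normed space $E$, and $\hat x\in\Omega$. Fix $r\in(0,+\infty]$ and put $U:=\{x\in\Omega:\|x-\hat x\|<r\}$. If $h:\Omega\to\R$ is Lipschitz on $U$, we denote its least Lipschitz constant there by $\|h\|_{\hat x,r}$. Its upper Dini derivative
\[
D^+h(\hat x)(u):=\limsup_{t\to0^+}\frac{h(\hat x+tu)-h(\hat x)}{t},\qquad u\in E,
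\]
is then positively homogeneous and satisfies $|D^+h(\hat x)(u)|\le\|h\|_{\hat x,r}\|u\|$.

\vskip3mm
\noindent{\bf The property $(H)$.} Following \cite{BL}, a sequence of functions $h_n:\Omega\to\R$, $n\in\N$, each Lipschitz on $U$, has the property $(H)$ at $\hat x$ when:
\begin{itemize}
\item[(a)] each $D^+h_n(\hat x)$ is sublinear;
\item[(b)] for some function $h_\infty$, Lipschitz on $U$, we have $h_n(\hat x)\to h_\infty(\hat x)$ and $\|h_n-h_\infty\|_{\hat x,r}\to0$.
\end{itemize}

\vskip3mm
In the two lemmas, $C$ is a nonempty convex subset of a real vector space.

\begin{lemma}\label{two}
Let $f,g:C\to\R$ be convex, with $\max(f,g)\ge0$ on $C$. Then there is $\lambda\in[0,1]$ such that $\lambda f+(1-\lambda)g\ge0$ on $C$.
\end{lemma}

\begin{proof}
Put $A:=\{f<0\}$, $B:=\{g<0\}$ and $d:=g-f$. Outside $A\cup B$, every $\lambda\in[0,1]$ works. We have $f<0\le g$ on $A$ and $g<0\le f$ on $B$. Thus $d>0$ on $A$, $d<0$ on $B$, and on $A\cup B$,
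\[
\tau:=g/d\in[0,1],\qquad \lambda f+(1-\lambda)g=(\tau-\lambda)d.
\]
So we need $\lambda\le\tau$ on $A$ and $\lambda\ge\tau$ on $B$. The number
\begin{equation}\label{lambda}
\lambda:=\sup\big(\{0\}\cup\tau(B)\big)
\end{equation}
has both properties, provided that $\tau(y)\le\tau(x)$ for all $x\in A$ and $y\in B$. To check this, take $\theta\in(0,1)$ with $\theta d(x)+(1-\theta)d(y)=0$. Then $\theta f(x)+(1-\theta)f(y)=\theta g(x)+(1-\theta)g(y)$, and convexity gives
\[
0\le\max(f,g)\big(\theta x+(1-\theta)y\big)\le\theta g(x)+(1-\theta)g(y)=\theta d(x)\big(\tau(x)-\tau(y)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{seq}
Let $g_n:C\to\R$, $n\in\N$, be convex functions converging pointwise to $g_\infty:C\to\R$, with $\sup_{n\in\N}g_n\ge0$ on $C$. Then there is $\alpha\in\Delta$ such that $\sum_{n\in\Nb}\alpha_ng_n\ge0$ on $C$.
\end{lemma}

\begin{proof}
The functions $G_n:=\sup_{k\ge n}g_k$ are finite and convex, and they decrease pointwise to $g_\infty$. We construct $\alpha_0,\alpha_1,\ldots\ge0$ so that, for every $n\in\N$,
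\begin{equation}\label{inv}
\rho_n:=1-\sum_{k<n}\alpha_k\ge0\qquad\text{and}\qquad\sum_{k<n}\alpha_kg_k+\rho_nG_n\ge0\ \text{ on }C.
\end{equation}
For $n=0$ this is the hypothesis. Suppose that \eqref{inv} holds for $n$, and put $S:=\sum_{k<n}\alpha_kg_k$. The convex functions
\[
f:=S+\rho_ng_n,\qquad g:=S+\rho_nG_{n+1}
\]
satisfy $\max(f,g)=S+\rho_nG_n\ge0$. Lemma~\ref{two} gives $\lambda_n\in[0,1]$ with
\[
S+\lambda_n\rho_n\,g_n+(1-\lambda_n)\rho_n\,G_{n+1}\ge0 .
\]
Setting $\alpha_n:=\lambda_n\rho_n$, we obtain \eqref{inv} for $n+1$.

The numbers $\rho_n$ decrease to some $\alpha_\infty\ge0$, and $\alpha\in\Delta$ by the definition of $\rho_n$. Now let $n\to\infty$ in \eqref{inv} at each point of $C$.
\end{proof}

\section{The main results}\label{S3}

We first prove the two alternative theorems, and then return to $(\mathcal P_\infty)$.

\subsection{The alternative theorems for sequences of functions}

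\begin{theorem}[{\cite[Theorem 1]{BL}}]\label{main}
Let $(h_n)$ have the property $(H)$ at $\hat x$. Then there is $(x,t)\in\Omega\times[0,1]$ such that
\begin{equation}\label{first}
\sup_{n\in\N}\big(h_n(x)-(1-t)h_n(\hat x)\big)<0,
\end{equation}
or there are numbers $\alpha_n\ge0$, $n\in\Nb$, such that
\begin{itemize}
\item[$(i)$] $\sum_{n\in\Nb}\alpha_n=1$,
\item[$(ii)$] $\sum_{n\in\Nb}\alpha_nh_n(\hat x)\ge0$,
\item[$(iii)$] $\sum_{n\in\Nb}\alpha_nD^+h_n(\hat x)(u)\ge0$ for all $u\in E$.
\end{itemize}
Any such numbers have the following two properties.
\begin{itemize}
\item[$\bullet$] If $\sup_{n\ge1}D^+h_n(\hat x)(w)<0$ for some $w\in E$, then $\alpha_0\ne0$.
\item[$\bullet\bullet$] If every $h_n$, $n\in\N$, is Gateaux-differentiable at $\hat x$, then so is $h_\infty$, and the Gateaux differentials satisfy $\sum_{n\in\Nb}\alpha_nd_Gh_n(\hat x)(u)=0$ for all $u\in E$.
\end{itemize}
\end{theorem}

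\begin{proof}
For $n\in\Nb$ put $g_n:=D^+h_n(\hat x)+h_n(\hat x)$. By $(H)$(a), $g_n$ is convex on $E$ for $n\in\N$. Given $u\in E$, take $\delta\in(0,1]$ such that $\hat x+tu\in U$ for $0<t\le\delta$, and for these $t$ set
\[
q_n(t):=\frac{h_n(\hat x+tu)-(1-t)h_n(\hat x)}{t},\qquad n\in\Nb.
\]
Then $g_n(u)=\limsup_{t\to0^+}q_n(t)$, and by $(H)$(b),
\begin{equation}\label{unif}
\sup_{0<t\le\delta}|q_n(t)-q_\infty(t)|\le\varepsilon_n:=\|h_n-h_\infty\|_{\hat x,r}\|u\|+|h_n(\hat x)-h_\infty(\hat x)|\longrightarrow0.
\end{equation}
Hence $|g_n(u)-g_\infty(u)|\le\varepsilon_n$. So $g_n\to g_\infty$ and $D^+h_n(\hat x)\to D^+h_\infty(\hat x)$ pointwise on $E$.

\smallskip
\emph{Case 1: $\sup_{n\in\N}g_n(u)=-3\eta<0$ for some $u\in E$.} Then also $g_\infty(u)\le-3\eta$. For this $u$, choose $N$ such that $\varepsilon_n\le\eta$ for $n>N$. Then choose $t\in(0,\delta]$ so small that $q_n(t)\le-2\eta$ for the finitely many indices $n\in\{0,\dots,N,\infty\}$. By \eqref{unif}, $q_n(t)\le-\eta$ for every $n\in\N$. Multiplying by $t$ gives \eqref{first} with $x=\hat x+tu$.

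\smallskip
\emph{Case 2: $\sup_{n\in\N}g_n\ge0$ on $E$.} Lemma~\ref{seq} gives $\alpha\in\Delta$ such that, for all $u\in E$ and $s\ge0$,
\[
0\le\sum_{n\in\Nb}\alpha_ng_n(su)=s\sum_{n\in\Nb}\alpha_nD^+h_n(\hat x)(u)+\sum_{n\in\Nb}\alpha_nh_n(\hat x).
\]
Taking $s=0$ gives $(ii)$, and letting $s\to+\infty$ gives $(iii)$. This proves the alternative.

\smallskip
$\bullet$ Let $m:=\sup_{n\ge1}D^+h_n(\hat x)(w)<0$. By pointwise convergence, $D^+h_\infty(\hat x)(w)\le m$ too. If $\alpha_0=0$, the sum in $(iii)$ at $u=w$ is therefore at most $m<0$, which is impossible.

\smallskip
$\bullet\bullet$ Here $q_n(t)\to g_n(u)$ as $t\to0^+$ for each $n\in\N$, so the uniform estimate \eqref{unif} gives $q_\infty(t)\to g_\infty(u)$. Thus the upper limit defining $D^+h_\infty(\hat x)(u)$ is a limit for every $u$. The map $D^+h_\infty(\hat x)$ is linear, as a pointwise limit of linear maps, and its norm is at most $\|h_\infty\|_{\hat x,r}$. It is therefore the Gateaux differential of $h_\infty$ at $\hat x$. Now apply $(iii)$ to $u$ and to $-u$.
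\end{proof}

\begin{theorem}[{\cite[Theorem 2]{BL}}]\label{convex}
Let $C$ be a nonempty convex subset of a real vector space, and let the convex functions $h_n:C\to\R$ converge pointwise to $h_\infty:C\to\R$. Exactly one of the following holds:
\begin{itemize}
\item[$A1)$] $\sup_{n\in\N}h_n(u_0)<0$ for some $u_0\in C$;
\item[$A2)$] $\sum_{n\in\Nb}\alpha_nh_n\ge0$ on $C$ for some $\alpha\in\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
If $A1)$ fails, Lemma~\ref{seq} gives $A2)$. The two exclude each other because $\sum_{n\in\Nb}\alpha_nh_n\le\sup_{n\in\N}h_n$ for every $\alpha\in\Delta$.
\end{proof}

\begin{remark}
The multipliers constructed above are
\[
\alpha_n=\lambda_n\prod_{k<n}(1-\lambda_k),\qquad\alpha_\infty=\prod_{k\in\N}(1-\lambda_k),
\]
a parametrisation known in probability as stick-breaking. Since \eqref{lambda} specifies each $\lambda_n$, no form of the axiom of choice is involved.
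\end{remark}

\begin{remark}
The proof of Lemma~\ref{seq} applies unchanged to any pointwise bounded sequence of convex functions, with $g_\infty:=\limsup_ng_n$. Without the sign assumption, it can be applied to $g_n-v$ whenever $v:=\inf_C\sup_ng_n$ is finite. This gives $\alpha\in\Delta$ with $\inf_C\sum_{n\in\Nb}\alpha_ng_n=v$; if $v=-\infty$, any $\alpha\in\Delta$ will do. We thus recover \cite[Lemma 2]{BL} and the pointwise bounded case of \cite[Proposition 3.1]{HKL}.
\end{remark}

\subsection{Application to optimisation with countably many inequality constraints}

For completeness we include the multiplier rule, deduced as in \cite{BL}.

\begin{corollary}[{\cite[Corollary 2]{BL}}]\label{opt}
Let $\hat x$ solve $(\mathcal P_\infty)$, and let $(f_n)$ have the property $(H)$ at $\hat x$. Then there is $\alpha\in\Delta$ such that $\alpha_nf_n(\hat x)=0$ for all $n\in\Nb\setminus\{0\}$ and
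\[
\sum_{n\in\Nb}\alpha_nD^+f_n(\hat x)(u)\ge0\qquad\text{for all }u\in E.
\]
If $\sup_{n\ge1}D^+f_n(\hat x)(w)<0$ for some $w\in E$, then $\alpha_0\ne0$. If every $f_n$, $n\in\N$, is Gateaux-differentiable at $\hat x$, then $\sum_{n\in\Nb}\alpha_nd_Gf_n(\hat x)=0$.
\end{corollary}

\begin{proof}
Put $h_0:=f_0-f_0(\hat x)$ and $h_n:=f_n$ for $n\in\Nb\setminus\{0\}$. This sequence has the property $(H)$, and $h_n(\hat x)\le0$ for all $n\in\Nb$. A pair $(x,t)$ satisfying \eqref{first} would give $h_n(x)<0$ for all $n\in\N$, so $x$ would be feasible with $f_0(x)<f_0(\hat x)$. Hence Theorem~\ref{main} provides multipliers. All the terms in its assertion $(ii)$ are nonpositive, so they all vanish. The remaining claims are $(iii)$, $\bullet$ and $\bullet\bullet$.
\end{proof}

\section{Examples}\label{S4}

The first example shows how weight is left over for the limit function. The second shows that the representation of positive functionals on $c(\N)$, which is an input to the proof in \cite{BL}, comes out of the recursion.

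\begin{example}
Take $E=\Omega=\R$, $f_0(x)=-x$ and $f_n(x)=x-1/n$ for $n\ge1$. Then $\hat x=0$ solves $(\mathcal P_\infty)$, and $(H)$ holds with $f_\infty(x)=x$. Here $g_n=f_n$, and $G_n(u)=u$ for $n\ge1$.

The first step applies Lemma~\ref{two} to $f(u)=-u$ and $g(u)=u$, and gives $\lambda_0=1/2$. At every later step $g(u)=-u/2+u/2=0$, so $B=\emptyset$ and $\lambda_n=0$. Hence $\alpha_0=\alpha_\infty=1/2$, and the other multipliers vanish. No other choice satisfies Corollary~\ref{opt}, since $f_n(0)<0$ for $1\le n<\infty$.

Every finite system $g_0<0,\dots,g_N<0$ has a solution in this example. This is why the recursion keeps the tail as a supremum instead of discarding it.
\end{example}

\begin{example}
Let $L$ be a positive linear functional on $c(\N)$ with $L(1,1,\dots)=1$, so that $L(y)\le\sup_ny_n$. Lemma~\ref{seq} applies to $g_n(y):=y_n-L(y)$ on $C=c(\N)$. Using its conclusion at $y$ and at $-y$, we obtain $\alpha\in\Delta$ with
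\[
L(y)=\alpha_\infty\lim_{n\to\infty}y_n+\sum_{n\in\N}\alpha_ny_n\qquad\text{for all }y\in c(\N).
\]
\end{example}

\end{document}
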